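\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lbrs}[1]{\llbracket #1\rrbracket}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Finite State Mean Field Control Problems without the Curse of Dimensionality}
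\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how the cost of solving the Hamilton--Jacobi--Bellman (HJB) equation of a finite state mean field control problem (MFCP) grows with the number $d$ of states. No convexity in the measure is assumed, so the value function may have shocks. For bounded transition rates and Euclidean-Lipschitz costs, we approximate the value function to accuracy $\eps$, uniformly on the simplex, by a min--max neural network whose size and construction time are $d^{O(1/\eps^4)}$. If the total jump rate is bounded, the exponent improves to $O(1/\eps^2)$, and general nonlocal interactions can be treated in quasi-polynomial time. Both exponents are optimal, the first under the gap exponential time hypothesis and the second unconditionally in the query model. We also prove that a lattice version of the deep Galerkin method (DGM), trained by stochastic gradient descent, converges uniformly in quasi-polynomial time, and in polynomial time for convex problems.
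\end{abstract}
\maketitle

\noindent{\bf AMS Classification:} 49N80, 49L12, 68T07, 65Y20, 68Q17, 60J27.

\section{Introduction}
This paper concerns the cost of solving the HJB equation of a finite state MFCP in high dimension. The equation is posed on the simplex $S_d$ of probability vectors on $\lbrs{d}:=\{1,\dots,d\}$, and reads
\begin{equation}\label{eq:hjb}
\begin{split}
&-\partial_tV(t,m)+\sum_{i\in\lbrs d}m_iH^i(t,m,D^iV(t,m))=0,\\
&V(T,m)=G(m):=\sum_{i\in\lbrs d}m_ig^i(m),
\end{split}
\end{equation}
where $D^iV$ is the vector of derivatives of $V$ in the directions $e_j-e_i$.

Hofgard, Sun and Cohen \cite{HSC} apply the DGM to Equation~\eqref{eq:hjb} in order to avoid the curse of dimensionality, and report experiments up to $d=200$. They prove that networks with vanishing $L^\infty$ residual converge uniformly to $V$. Their analysis assumes convex data, does not cover training, and certifies the residual with $(2C_d/\eps)^{d-1}$ samples. The question behind the method therefore remains: can Equation~\eqref{eq:hjb} be solved at a cost that is not exponential in $d$? We show that it can, with no convexity and no smoothness, and we find the optimal exponents.

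\subsection{Mean Field Control Problems}
\subsubsection{Literature review}
Cecchin \cite{Cec} identified the value function of the finite state MFCP as the viscosity solution of Equation~\eqref{eq:hjb}. He also proved that the $N$-agent values converge to it at rate $N^{-1/2}$ for fixed $d$. For sharp rates in diffusion models, see \cite{DDJ,Mun}. Neural solvers for finite state mean field games are analyzed in \cite{CLZ,HCL}, with sampling or approximation rates whose exponents are of order $1/d$. For convex data, a single value $V(t,m)$ is the value of a convex program. Without convexity, we know of no earlier bound on the cost of Equation~\eqref{eq:hjb} that is subexponential in $d$.

\subsubsection{MFCP model}
An agent in state $i$ selects its jump rates from a nonempty compact convex set $A_i\subset\{a\in[0,\infty)^d:a_i=0\}$. In \cite{HSC}, each rate ranges over $[0,M]$. A control is a family of measurable maps $\alpha_i:[t,T]\to A_i$. Its \emph{flow} from $(t,m)$ is the law $\mu$ of the corresponding Markov chain:
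\[
\dot\mu^j_s=\sum_i\big(\mu^i_s\alpha_{i,j}(s)-\mu^j_s\alpha_{j,i}(s)\big),\qquad \mu_t=m.
\]
We set $\mu_s=m$ for $s<t$. The cost, value function and Hamiltonians are
\begin{gather*}
J(t,m,\alpha):=\int_t^T\sum_i\mu_s^if(s,i,\alpha_i(s),\mu_s)\,ds+\sum_i\mu_T^ig^i(\mu_T),\\
V(t,m):=\inf_\alpha J(t,m,\alpha),\qquad H^i(t,m,\zeta):=\max_{a\in A_i}\big(-a\cdot\zeta-f(t,i,a,m)\big).
\end{gather*}
Our proofs use only this definition of $V$.

\subsection{Numerical Methods in High Dimension}
The DGM is due to Sirignano and Spiliopoulos \cite{SS}. Global convergence of its training was recently proved for semilinear elliptic equations, in the limit of infinite width and time \cite{SSC}. For first-order equations, \cite{ETM,BET} minimize the residual of a monotone difference scheme and study the resulting landscape over grid functions. Max-plus methods \cite{McE} and the related networks of \cite{DLM} avoid the curse of dimensionality when the data have a prescribed structure, such as a maximum of a few quadratic or affine functions.

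Closest to our approach is the work on \emph{static} optimization over the simplex. There, sparse approximation in the manner of Maurey \cite{Pis} gives polynomial or quasi-polynomial approximation schemes \cite{BdK,Bar,AIM}. In a control problem the unknown is a whole trajectory, subject to dynamics that sparsification destroys. The value function also need not inherit the regularity of the costs: it can have Euclidean Lipschitz constant of order $\sqrt d$. Section~\ref{sec:lower} shows that the dynamics do change the complexity.

\subsection{Main Results}
The table gives the cost of computing $V$ to uniform accuracy $\eps$, for small fixed $\eps$ and large $d$. The parameter $q$ describes the interaction. It equals $2$ for local interactions and positive semidefinite kernels, and $\log d$ for arbitrary bounded kernels. Entries marked $*$ have lower bounds that assume the gap exponential time hypothesis (Gap-ETH).
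\begin{center}
\begin{tabular}{lll}
\toprule
Rates & Interaction & Cost\\
\midrule
each rate at most $M$, as in \cite{HSC} & Euclidean-Lipschitz & $d^{\Theta(1/\eps^4)}$ $*$\\
total rate at most $M$ & general & $d^{\Theta(q/\eps^2)}$\\
each rate at most $M$ & general, already for $q=2$ & at least $\exp(d^{c/\log\log d})$ $*$\\
\bottomrule
\end{tabular}
\end{center}
The argument has the following steps.
\begin{itemize}
\item Proposition~\ref{prop:dual} writes $V$ as an inf--max of functions that are affine in $m$. Each comes from a system of $d$ ODEs, indexed by a guess for the flow and a path of prices.
\item Proposition~\ref{prop:nets} shows that few guesses and few price paths are needed. Only the guess is sparsified, so the dynamics remain exact. This gives our main result, Theorem~\ref{th:main}.
\item The same finite families show that $O(q\log d)$ agents reproduce $V$ to any fixed accuracy. The DGM can thus be run on sparse collocation points, and Theorem~\ref{th:dgm} bounds its total cost, training included.
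\item Theorem~\ref{th:lower} proves the lower bounds. In the first and third lines, part of the population broadcasts an encoded truth assignment over time, and the rest checks it.
\end{itemize}

\subsection{Notation}
We take $d\ge2$ and write $|\cdot|_q$ for the $\ell^q$ norm. The set of empirical measures of $k$ points is $S_d^k\subset S_d$; it has at most $d^k$ elements. For $u\in\R^d$, let $\Delta^iu:=(u_j-u_i)_j$. The constant $C$ may change from line to line. Unless stated otherwise, it depends only on $T$ and on the constants $L,M$ below.

\subsection{Organization}
Section~\ref{sec:ass} lists the assumptions and the results that we quote. Section~\ref{sec:main} constructs the min--max network, and Section~\ref{sec:dgm} treats the DGM. The lower bounds are in Section~\ref{sec:lower}.

\section{Assumptions and Known Results}\label{sec:ass}
\subsection{Assumptions for the MFCP}
Fix $q\in[2,\infty)$, with conjugate exponent $p$, and a matrix $K\in\R^{R\times d}$ whose columns satisfy $|K_i|_q\le1$. We measure interactions by the seminorm
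\[
\|x\|:=|Kx|_q\le|x|_1 .
\]
Note that $|K^\top y|_\infty\le|y|_p$.

\begin{assumption}\label{a:A}
The running cost $f$ is continuous, nonnegative and convex in $a$. For each $i$, we have $0\le g^i\le L$, and $f(\cdot,i,\bar a_i,\cdot)\le L$ for some $\bar a_i\in A_i$. Moreover,
\[
|f(t,i,a,m)-f(s,i,a,m')|\le Ld|t-s|+L\|m-m'\|,\qquad |g^i(m)-g^i(m')|\le L\|m-m'\|.
\]
\end{assumption}

\begin{assumption}\label{a:B}
One of the following holds:
\begin{enumerate}
\item[(B1)] $A_i\subset[0,M]^d$ for all $i$, $K$ is the identity, and $q=2$;
\item[(B2)] $|a|_1\le M$ for all $i$ and all $a\in A_i$.
\end{enumerate}
\end{assumption}

The last assumption is needed only for gradient descent in Section~\ref{sec:dgm}.

\begin{assumption}\label{a:C}
For some $\lambda_0>0$, all the maps $a\mapsto f(t,i,a,m)-\lambda_0|a|_2^2$ are convex.
\end{assumption}

The costs may depend arbitrarily on $i$, and $\sup f$ may grow with $d$. In both cases of Assumption~\ref{a:B}, the total jump rate is at most $dM$. Hence $H^i$ is $dM$-Lipschitz in $\zeta$ for $|\cdot|_\infty$, and $|H^i(t,m,0)|\le L$.

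\begin{example}\label{ex}
The test problem of \cite{HSC} has $f=\frac12\sum_jc_{i,j}a_j^2+m_i$ and $g^i=m_i$. It satisfies Assumption~\ref{a:A} with $L=1$, and (B1). So does the nonconvex problem obtained by replacing $m_i$ with $1-m_i$.

Suppose next that the costs in state $i$ are Lipschitz functions of $(Wm)_i$, where $|W_{ij}|\le1$. If $W$ is symmetric and positive semidefinite, write $W=K^\top K$ and take $q=2$. For any $W\in[-1,1]^{R\times d}$, the choice $K=W/e$ and $q=\max\{2,\log R\}$ is admissible and gives $|Wx|_\infty\le e\|x\|$.
\end{example}

\subsection{Known Results}
By the $2$-smoothness of $\ell^q$ \cite{BCL}, the function $\Xi(x):=\frac12|x|_q^2$ satisfies
\begin{equation}\label{eq:smooth}
|\nabla\Xi(x)|_p=|x|_q,\qquad \Xi(x+x')\le\Xi(x)+\nabla\Xi(x)\cdot x'+\tfrac q2|x'|_q^2 .
\end{equation}
Let $\widehat\mu$ be the empirical measure of $k$ independent samples from $m$. Applying \eqref{eq:smooth} to one sample at a time gives Maurey's estimate \cite{Pis},
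\begin{equation}\label{eq:maurey}
\E\|\widehat\mu-m\|^2\le4q/k .
\end{equation}
In particular, every $m\in S_d$ is within $2\sqrt{q/k}$ of $S_d^k$.

We use Fan's minimax theorem \cite{Fan} in the following form. Let $\sY$ be a compact convex set, and let $F(\alpha,\cdot)$ be affine and continuous on $\sY$ for each $\alpha$ in some set. Suppose that for all $\alpha,\alpha'$ and $\tau\in[0,1]$ there is $\alpha''$ with $F(\alpha'',\cdot)\le\tau F(\alpha,\cdot)+(1-\tau)F(\alpha',\cdot)$. Then $\max_y\inf_\alpha F=\inf_\alpha\max_yF$.

Finally, consider $N$ agents who choose rates as functions of time, their own state and the empirical measure, and minimize their average cost. The value $V^N$ is attained, and it is the solution on $[0,T]\times S_d^N$ of the ODE system \cite{Cec}
\begin{equation}\label{eq:hjbN}
-\partial_tV^N+\sum_{i:m_i>0}m_iH^i(t,m,D^{N,i}V^N)=0,\qquad V^N(T,\cdot)=G .
\end{equation}
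Here $D^{N,i}v(m):=\big(N[v(m+\frac{e_j-e_i}N)-v(m)]\big)_j$. Using the rates $\bar a_i$, we see that $V$ and $V^N$ take values in $[0,L(1+T)]$.

\section{Min--Max Networks and the Main Approximation Result}\label{sec:main}
A \emph{min--max network} is a function $\min_a\max_b\ell_{ab}$, where the units $\ell_{ab}$ are finitely many affine functions of $(t,m)$. It can be written as a ReLU network with a comparable number of neurons and logarithmic depth.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{a:A} and~\ref{a:B} hold, let $\eps\in(0,1)$, and set
\[
\sW:=d^{\,C/\eps^4}\ \text{ under \textup{(B1)}},\qquad \sW:=(d/\eps)^{Cq/\eps^2}\ \text{ under \textup{(B2)}}.
\]
There is a min--max network $\varphi$ with at most $\sW$ units such that
\[
\sup_{[0,T]\times S_d}|\varphi-V|\le\eps .
\]
A deterministic algorithm computes its weights with at most $\sW$ evaluations of the functions $H^i,g^i$ and at most $R\sW$ arithmetic operations, real powers included.
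\end{theorem}

\subsection{A Representation of the Value Function}
Let $\lambda$ be the sum of Lebesgue measure on $[0,T]$ and a unit mass at $T$. For bounded measurable paths $\omega$ in $\R^d$ and $y$ in $\R^R$, define
\[
\langle y,\omega\rangle_t:=\int_{[t,T]}y_s\cdot K\omega_s\,d\lambda,\qquad
\|\omega\|_\lambda^2:=\int\|\omega_s\|^2d\lambda,\qquad |y|_*^2:=\int|y_s|_p^2\,d\lambda .
\]
Then $|\langle y,\omega\rangle_t|\le|y|_*\|\omega\|_\lambda$. Let $\sY$ be the set of paths with $|y_s|_p\le L$ for all $s$.

Given a measurable path $\nu$ in $S_d$, we freeze the interaction at $\nu$:
\[
J_\nu(t,m,\alpha):=\int_t^T\sum_i\mu_s^if(s,i,\alpha_i(s),\nu_s)\,ds+\sum_i\mu_T^ig^i(\nu_T).
\]
By Assumption~\ref{a:A},
\begin{equation}\label{eq:freeze}
|J-J_\nu|\le L\int_{[t,T]}\|\mu_s-\nu_s\|\,d\lambda\le C\|\mu-\nu\|_\lambda .
\end{equation}
Let $u=u^{\nu,y}:[0,T]\to\R^d$ solve
\begin{equation}\label{eq:ode}
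-\dot u_i+H^i(s,\nu_s,\Delta^iu)=(K^\top y_s)_i,\qquad u_i(T)=g^i(\nu_T)+(K^\top y_T)_i .
\end{equation}
This is the Bellman equation of a single agent who pays the frozen costs and the price $K^\top y$. Differentiating $u(s)\cdot\mu_s$ gives the verification identity
\begin{equation}\label{eq:Phi}
\Phi^{\nu,y}(t,m):=u^{\nu,y}(t)\cdot m-\langle y,\nu\rangle_t=\inf_\alpha\big\{J_\nu(t,m,\alpha)+\langle y,\mu-\nu\rangle_t\big\}.
\end{equation}
Reducing a convex control problem to linear ones by duality is a standard device; see, for example, \cite{Zah}. We apply it to an exact penalization of the constraint $\mu=\nu$.

\begin{proposition}\label{prop:dual}
For every $\nu$ and every $(t,m)$,
\[
\max_{y\in\sY}\Phi^{\nu,y}(t,m)=\inf_\alpha\Big\{J_\nu(t,m,\alpha)+L\int_{[t,T]}\|\mu_s-\nu_s\|\,d\lambda\Big\}\ge V(t,m).
\]
Moreover, $V=\inf_\nu\max_{y\in\sY}\Phi^{\nu,y}$.
\end{proposition}
\begin{proof}
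The set $\sY$ is convex and weakly compact in $L^2(\lambda)$. The expression in braces in \eqref{eq:Phi} is affine and weakly continuous in $y$. Let $\alpha,\alpha'$ have flows $\mu,\mu'$, and put
\[
\mu'':=\tau\mu+(1-\tau)\mu',\qquad \alpha''_i:=\frac{\tau\mu^i\alpha_i+(1-\tau)(\mu')^i\alpha_i'}{(\mu'')^i},
\]
with $\alpha_i'':=\bar a_i$ where the denominator vanishes. Then $\alpha''$ is a control with flow $\mu''$. Since $f$ is convex in $a$, we have $J_\nu(\alpha'')\le\tau J_\nu(\alpha)+(1-\tau)J_\nu(\alpha')$. Fan's theorem gives the equality, and \eqref{eq:freeze} gives the inequality. For the last claim, take $\nu$ to be the flow of a nearly optimal control.
\end{proof}

\subsection{Sparse Flows and Sparse Prices}
Fix $\eps\in(0,1)$. Set $n:=\lceil\eps^{-2}\rceil$, $h:=T/n$, $t_l:=lh$ and $k:=\lceil q/\eps^2\rceil$. For $s\in[0,T]$, let $\fl s$ be the largest grid point not exceeding $s$. A \emph{step path} is a path with $\omega_s=\omega_{\fl s}$ for all $s$.

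Under (B1), an agent may jump of order $d$ times, so flows have no regularity in $\ell^1$ that is uniform in $d$. However, mass cannot accumulate quickly in any one state. This one-sided bound is enough in the Euclidean norm.

\begin{proposition}\label{prop:slow}
Every flow satisfies $\|\mu-\mu_{\fl\cdot}\|_\lambda\le C\eps$.
\end{proposition}
\begin{proof}
Under (B2), this follows from $|\dot\mu|_1\le2M$. Under (B1), the inflow to each state is at most $M$, so $\mu_s^j-\mu_r^j\le M(s-r)$ for $r<s$. With $\Gamma(s):=2Ms-|\mu_s|_2^2$, we obtain
\begin{equation}\label{eq:energy}
|\mu_s-\mu_r|_2^2=|\mu_r|_2^2-|\mu_s|_2^2+2\mu_s\cdot(\mu_s-\mu_r)\le\Gamma(s)-\Gamma(r).
\end{equation}
Thus $\Gamma$ is nondecreasing, and
\[
\|\mu-\mu_{\fl\cdot}\|_\lambda^2\le h\sum_{l<n}\big(\Gamma(t_{l+1})-\Gamma(t_l)\big)\le h(2MT+1).\qedhere
\]
\end{proof}

The prices range over a high-dimensional ball, but they are tested against few vectors. The next covering argument is based on the $q$-norm perceptron \cite{GLS} and is due to Zhang \cite{Zha}. We include the proof because we need the net explicitly.

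\begin{proposition}\label{prop:perc}
Let $X$ be either $(\R^R,|\cdot|_q)$ or the space of step paths in $\R^R$ with norm $(\int|x_s|_q^2d\lambda)^{1/2}$. Let $x_1,\dots,x_I$ lie in the unit ball of $X$. There is an explicit set $Z\subset X^*$ of at most $(2I+1)^k$ points, each of norm at most $2$, with the following property. For every $y$ in the unit ball of $X^*$, some $z\in Z$ satisfies $\max_j|(y-z)(x_j)|\le\eps$.
\end{proposition}
\begin{proof}
By integration, \eqref{eq:smooth} holds for $\Xi(x)=\frac12|x|_X^2$ in both cases. Let $Z$ consist of the points $\nabla\Xi(x)$, where $|x|_X\le2$ and $x$ is a sum of at most $k$ terms $\pm(\eps/q)x_j$.

Given $y$, start from $x=0$. As long as $|(\nabla\Xi(x)-y)(x_j)|>\eps$ for some $j$, add $\pm(\eps/q)x_j$ to $x$. By \eqref{eq:smooth}, one choice of sign lowers $\Xi(x)-y(x)$ by at least $\eps^2/(2q)$. This quantity starts at $0$ and is bounded below by $\frac12|x|_X^2-|x|_X\ge-\frac12$. So the procedure stops within $k$ steps, at a point with $|x|_X\le2$. Take $z=\nabla\Xi(x)$.
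\end{proof}

\begin{proposition}\label{prop:nets}
There are explicit finite sets $\sP$ and $\sZ$ of step paths, in $S_d$ and $\R^R$ respectively, such that:
\begin{enumerate}
\item[(i)] for every flow $\mu$, some $\nu\in\sP$ satisfies $\|\mu-\nu\|_\lambda\le C\eps$;
\item[(ii)] $|z|_*\le C$ for all $z\in\sZ$;
\item[(iii)] for every $y\in\sY$, some $z\in\sZ$ satisfies $|\langle y-z,\mu-\nu\rangle_t|\le C\eps$ for all $t$, all flows $\mu$ and all $\nu\in\sP$.
\end{enumerate}
They can be chosen in the following ways.
\begin{enumerate}
\item[(a)] Under \textup{(B1)} or \textup{(B2)}: $\sP$ is the set of all step paths in $S_d^k$, we have $|z_s|_p\le2L$ for all $z\in\sZ$ and all $s$, and $|\sP||\sZ|\le d^{\,Cq/\eps^4}$.
\item[(b)] Under \textup{(B2)}: $|\sP||\sZ|\le(d/\eps)^{Cq/\eps^2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first simplify (iii), assuming (ii). Replacing $\mu$ by $\mu_{\fl\cdot}$ changes the pairing by at most $C\eps$, by Proposition~\ref{prop:slow}. Replacing $t$ by $\fl t$ changes it by at most $2\sqrt h\,|y-z|_*\le C\eps$. After these changes, we may replace $y$ by the step path $\bar y$ of its averages over the cells, with $\bar y_T=y_T$. It therefore suffices to bound $\langle\bar y-z,\omega\rangle_{t_l}$ for $\omega=\mu_{\fl\cdot}-\nu$.

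(a) Property (i) follows from \eqref{eq:maurey} and Proposition~\ref{prop:slow}. Apply Proposition~\ref{prop:perc} in $\R^R$ to the columns of $K$, and let $\sZ$ be the set of step paths with values in $LZ$. Then (ii) holds. Choosing the values of $z$ one at a time, we get $|K^\top(\bar y_s-z_s)|_\infty\le L\eps$ for all $s$. Since $|\omega_s|_1\le2$, this gives (iii). Each of $\sP$ and $\sZ$ has at most $(2d+1)^{k(n+1)}$ elements.

(b) Let $\sP$ be the set of step paths in $S_d^k$ obtained from their initial value by at most $2kMT$ moves. A move transfers mass $1/k$ between two states at a grid time. Then $|\sP|\le d^k(1+nd^2)^{2kMT}$.

Given a flow $\mu$, run $k$ independent copies of its Markov chain, and let $\nu_s$ be their empirical measure at time $\fl s$. The expected total number of jumps is at most $kMT$, so $\nu\in\sP$ with probability at least $1/2$. By \eqref{eq:maurey}, $\|\nu-\mu_{\fl\cdot}\|_\lambda^2\le12(1+T)\eps^2$ with probability at least $2/3$. The two events intersect, which proves (i).

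Next, apply Proposition~\ref{prop:perc} in the space of step paths to the $(n+1)d$ vectors $(1+T)^{-1/2}\mathbf 1_{[t_l,T]}K_i$. Put $\sZ:=L\sqrt{1+T}\,Z$. This set has the required size and satisfies (ii). For each $y\in\sY$, it contains a $z$ with
\[
\Big|\int_{[t_j,T]}K^\top(\bar y_s-z_s)\,d\lambda\Big|_\infty\le L(1+T)\eps\qquad\text{for all }j .
\]
On $[t_l,T]$, write $\omega=\omega_{t_l}+\sum_{j>l}(\omega_{t_j}-\omega_{t_{j-1}})\mathbf 1_{[t_j,T]}$. The $\ell^1$ norms of these coefficients sum to at most $2+6MT$, and (iii) follows.
\end{proof}

\subsection{Construction of the Network}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Use the sets of Proposition~\ref{prop:nets}(a) under (B1), and those of (b) under (B2). Proposition~\ref{prop:dual}, Equation~\eqref{eq:Phi} and (iii) give
\begin{equation}\label{eq:low}
\max_{z\in\sZ}\Phi^{\nu,z}\ge V-C\eps\qquad\text{for every }\nu\in\sP .
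\end{equation}
Conversely, fix $(t,m)$. Let $\alpha$ be $\eps$-optimal, and choose $\nu$ for its flow as in (i). By \eqref{eq:freeze}, \eqref{eq:Phi} and (ii), every $z\in\sZ$ satisfies
\[
\Phi^{\nu,z}(t,m)\le J_\nu(t,m,\alpha)+|z|_*\|\mu-\nu\|_\lambda\le V(t,m)+C\eps .
\]
Hence $\varphi_0:=\min_{\nu\in\sP}\max_{z\in\sZ}\Phi^{\nu,z}$ is uniformly within $C\eps$ of $V$.

It remains to discretize time. Taking $m=e_i$ in \eqref{eq:Phi} and using (ii), we find $|u^{\nu,z}|_\infty\le C$. Since $z$ is a step path, (ii) also gives $|z_s|_p\le C/\eps$. By \eqref{eq:ode}, the functions $u^{\nu,z}$, $\Phi^{\nu,z}$ and $\varphi_0$ are therefore Lipschitz in time with constant $\ell:=Cd/\eps$. Let $\mathcal T$ be a uniform refinement of the grid, with mesh $\delta\le\eps/\ell$. The min--max network
\[
\varphi(t,m):=\min_{\tau\in\mathcal T,\ \nu\in\sP}\ \max_{z\in\sZ,\ \pm}\ \big\{\Phi^{\nu,z}(\tau,m)\pm\ell(t-\tau)\big\}
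\]
equals $\min_\tau\{\varphi_0(\tau,m)+\ell|t-\tau|\}$. It therefore lies between $\varphi_0$ and $\varphi_0+2\eps$.

To compute the weights, solve \eqref{eq:ode} backward from $T$ by the explicit Euler scheme on $\mathcal T$. If $\delta dM\le1$, each step is monotone and commutes with the addition of constants. It is then nonexpansive for $|\cdot|_\infty$, so local errors add up. On each cell $(t_l,t_{l+1})$, the derivative $\dot u^{\nu,z}$ is Lipschitz with constant $Ld+2dM\ell\le Cd^2/\eps$. The total error is thus at most $C\delta d^2/\eps$, and $\delta$ of order $\eps^2/d^2$ suffices. Each pair $(\nu,z)$ costs at most $(d/\eps)^C$ evaluations and $R(d/\eps)^C$ operations, and the two sets are listed by the enumerations that define them. Replacing $\eps$ by $\eps/C$ completes the proof.
\end{proof}

\begin{remark}
The network also locates nearly optimal controls. Suppose that $\nu$ attains the minimum in $\varphi_0(t,m)$. By (iii), the penalized problem in Proposition~\ref{prop:dual} has value at most $V(t,m)+C\eps$. That problem is convex in the fluxes $\mu^i\alpha_i$, and by \eqref{eq:freeze} each of its $\eps$-minimizers is $C\eps$-optimal for the MFCP.
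\end{remark}

Smooth costs need no structural assumption at all.

\begin{corollary}
Assume \textup{(B2)}, and let $f=f_1(t,i,a)+f_0^i(m)$, with $f_1$ as in Assumption~\ref{a:A}. Suppose that $f_0^i$ and $g^i$ take values in $[0,L]$ and are of class $C^2$, with all first and second partial derivatives bounded by $L$. Then $V$ is uniformly within $\eps$ of a min--max network whose size and construction time are at most $(d/\eps)^{C\eps^{-3}\log d}$.
\end{corollary}
\begin{proof}
Let $\phi$ be one of the $2d$ functions $f_0^i,g^i$. Set $B\phi(m):=\E\phi(\widehat\mu)$, where $\widehat\mu$ is the empirical measure of $k=\lceil1/\eps\rceil$ independent samples $X^l$ from $m$. We have
\[
\phi(\widehat\mu)-\phi(m)=\frac1k\sum_l\int_0^1\nabla\phi(m+s(\widehat\mu-m))\cdot(e_{X^l}-m)\,ds .
\]
In the $l$th term, replace $X^l$ inside the gradient by an independent copy. This changes the gradient by at most $2L/k$ in $|\cdot|_\infty$, and makes the mean vanish. Hence $|B\phi-\phi|\le4L\eps$, and replacing each $\phi$ by $B\phi$ changes $V$ by at most $C\eps$.

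Let $W$ have the rows $\frac k{2L}\big(\phi(x+e_j/k)-\phi(x+e_1/k)\big)_j$, for all $\phi$ and all $x$ such that $kx$ is a sum of $k-1$ basis vectors. It has at most $2d^k$ rows, and its entries lie in $[-1,1]$. Changing the law of one sample at a time gives $|B\phi(m)-B\phi(m')|\le2L|W(m-m')|_\infty$. By Example~\ref{ex}, Theorem~\ref{th:main} applies with $q\le C\eps^{-1}\log d$.
\end{proof}

\section{The DGM Algorithm and Its Convergence}\label{sec:dgm}
We now replace the tailored network of Section~\ref{sec:main} by a generic one, trained on a residual.

\subsection{DGM Algorithm}
Fix integers $N$ and $n$. With $h:=T/n$ and $t_l:=lh$, the collocation set is $\sG:=\{t_0,\dots,t_n\}\times S_d^N$. In the regime of interest, $N$ is much smaller than $d$, so these points lie on low-dimensional faces of the simplex. As in \cite{ETM,BET}, we use the residual of a monotone scheme. For $v\in\R^{\sG}$, let
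\begin{align*}
r[v](t_l,m)&:=v(t_l,m)-v(t_{l+1},m)+h\sum_{i:m_i>0}m_iH^i\big(t_l,m,D^{N,i}v(t_{l+1},m)\big),\quad l<n,\\
r[v](T,m)&:=v(T,m)-G(m).
\end{align*}
The network is $\psi_\theta(x):=P^{-1/2}\sum_{j=1}^Pc_j\tanh(w_j\cdot x+b_j)$, where $x=(t,m)$ and $\theta=(c_j,w_j,b_j)_j$.

\begin{algo}[Sparse DGM]\label{alg}\leavevmode
\begin{enumerate}
\item Set $c_j=0$. For a scale $S>0$, draw $w_j/S$ uniformly from $[-1,1]^{d+1}$ and $b_j/S$ uniformly from $[-T-2,T+2]$, all independently.
\item Repeat $I$ times: draw $x$ uniformly from $\sG$, and set $\theta\gets\theta-\frac\eta2\nabla_\theta\big(r[\psi_\theta](x)\big)^2$.
\item Return $\varphi(t,m):=\E\psi_\theta(\fl t,\widehat\mu)$. The expectation is over the empirical measure $\widehat\mu$ of $N$ independent samples from $m$, and is a sum of at most $d^N$ terms.
\end{enumerate}
\end{algo}

We call the MFCP \emph{convex} if $G$ is convex and $(w,m)\mapsto\sum_{i:m_i>0}m_if(t,i,w_i/m_i,m)$ is convex on $\{w_i\in m_iA_i\}$ for each $t$. These are the convexity conditions of \cite[Assumption C]{HSC}.

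\begin{theorem}\label{th:dgm}
Let Assumptions~\ref{a:A}--\ref{a:C} hold, and let $\eps,\beta\in(0,1)$. Take $N=\lceil Cq\eps^{-6}\log d\rceil$, or $N=\lceil Cq\eps^{-2}\rceil$ if the MFCP is convex. There are $n,P,S,I$ and $1/\eta$, each at most $(d^N/\beta)^C$, such that with probability at least $1-\beta$ the output of Algorithm~\ref{alg} satisfies
\[
\sup_{[0,T]\times S_d}|\varphi-V|\le\eps .
\]
Here $C$ may also depend on $\lambda_0$.
\end{theorem}

Under (B1) and for fixed $\beta$, the total cost is therefore $d^{O(\eps^{-6}\log d)}$ in general. For convex problems, including the test problem of \cite{HSC}, it is $d^{O(\eps^{-2})}$.

\subsection{Approximation by Logarithmically Many Agents}
The next estimate is a dynamic counterpart of the subsampling theorems for dense constraint satisfaction problems; see \cite{AIM,Ber} and the references there. We have not optimized its exponent.

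\begin{proposition}\label{prop:agents}
Let Assumptions~\ref{a:A} and~\ref{a:B} hold, and let $\widehat\mu$ be the empirical measure of $N$ independent samples from $m$. For all $(t,m)$,
\[
|\E V^N(t,\widehat\mu)-V(t,m)|\le C\Big(\frac{q\log d}N\Big)^{1/6}.
\]
If the MFCP is convex, the right side can be replaced by $C\sqrt{q/N}$.
\end{proposition}
\begin{proof}
Start the agents $X^1,\dots,X^N$ at time $t$ from the $N$ samples. Let $\widehat\mu_s$ be their empirical measure, extended as a constant before time $t$. If they all follow a control $\alpha$ independently, then by \eqref{eq:maurey} their expected cost is at most $J(t,m,\alpha)+C\sqrt{q/N}$. This proves the upper bound on $\E V^N$.

From now on, the agents use an optimal feedback $a_i(s,\widehat\mu_s)$. Let $\widehat J$ be their realized average cost, so that $\E\widehat J=\E V^N(t,\widehat\mu_t)\le C$. Let $\widehat J_\nu$ be the same cost with the interaction frozen at $\nu$.

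The path $\E\widehat\mu_s$ is the flow of the control with fluxes $w_i=\E[\widehat\mu_s^ia_i(s,\widehat\mu_s)]$. In the convex case, Jensen's inequality gives $V(t,m)\le\E\widehat J$, and we are done. In general, we may assume that $\eps:=(q\log d/N)^{1/6}<1$. We use the grid and the sets of Proposition~\ref{prop:nets}(a) for this $\eps$.

\emph{Step 1: the empirical path is close to $\sP$.} Let $r<s$. Under (B2),
\[
\E\|\widehat\mu_s-\widehat\mu_r\|^2\le2\,\E|\widehat\mu_s-\widehat\mu_r|_1\le4M(s-r).
\]
Under (B1), let $\xi_j$ count the arrivals in state $j$ during $(r,s]$. Their intensity is at most $NM$, so $\E e^{\xi_j}\le e^{2NM(s-r)}$. Hence $\E\max_j\xi_j\le2NM(s-r)+\log d$. With $\Gamma(s):=4Ms-\E|\widehat\mu_s|_2^2$, the identity in \eqref{eq:energy} yields
\[
\E|\widehat\mu_s-\widehat\mu_r|_2^2\le\Gamma(s)-\Gamma(r)+2N^{-1}\log d .
\]
Add this inequality for the intervals $(t_l,s]$ and $(s,t_{l+1}]$, integrate over $s$, and sum over $l$. In either case we obtain $\E\|\widehat\mu-\widehat\mu_{\fl\cdot}\|_\lambda^2\le C\eps^2$. By \eqref{eq:maurey}, there is a random $\widehat\nu\in\sP$ with $\E\|\widehat\mu-\widehat\nu\|_\lambda\le C\eps$.

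\emph{Step 2: a deviation bound that does not involve the jump rates.} Fix $(\nu,z)\in\sP\times\sZ$, and set
\[
v_i(s):=u_i^{\nu,z}(s)+2L(1+T-s),\qquad c_i(s):=f(s,i,a_i(s,\widehat\mu_s),\nu_s)+(K^\top z_s)_i+2L .
\]
Since $|K^\top z_s|_\infty\le2L$, we have $c_i\ge0$ and $0\le v_i\le C_0$, where $C_0$ depends only on $L,T$. By \eqref{eq:ode}, $\dot v_i+a_i\cdot\Delta^iv\ge-c_i$. Let $b:=\eps/(2C_0)$ and $b':=b/(1-bC_0)\le(1+\eps)b$, and consider
\[
U_s:=\prod_{j=1}^N\big(1-b\,v_{X^j_s}(s)\big)\exp\Big(-b'\int_t^sc_{X_r^j}(r)\,dr\Big).
\]
No two agents jump at the same time, so the generator acts on one factor at a time. The contribution of an agent in state $i$ is a positive multiple of
\[
-b(\dot v_i+a_i\cdot\Delta^iv)-b'(1-bv_i)c_i\le\big(b-b'(1-bC_0)\big)c_i=0 .
\]
Thus $\E U_T\le\E U_t\le\exp(-bN\,v(t)\cdot m)$. On the other hand, $1-bx\ge e^{-b'x}$ for $x\in[0,C_0]$. So $U_T\ge\exp(-b'NY)$, where
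\[
Y:=\widehat J_\nu+\langle z,\widehat\mu\rangle_t+2L(1+T-t)\in[0,\widehat J+C].
\]
It follows that $\E\exp\big(N(b\,v(t)\cdot m-b'Y)\big)\le1$.

\emph{Step 3: conclusion.} Sum the last bound over $(\nu,z)$ and apply Jensen's inequality. Since $b'Y\le bY+b\eps(\widehat J+C)$, we get
\[
\E\max_{\nu,z}\big(v(t)\cdot m-Y\big)\le\eps\,\E(\widehat J+C)+\frac{\log(|\sP||\sZ|)}{bN}\le C\eps+\frac{Cq\log d}{N\eps^5}\le C\eps .
\]
The quantity being maximized equals $\Phi^{\nu,z}(t,m)-\widehat J_\nu-\langle z,\widehat\mu-\nu\rangle_t$. Take $\nu=\widehat\nu$, and choose $z$ by \eqref{eq:low}. The maximum is then at least $V(t,m)-\widehat J-C\eps-C\|\widehat\mu-\widehat\nu\|_\lambda$. Taking expectations gives $V(t,m)\le\E\widehat J+C\eps$.
\end{proof}

\subsection{Convergence of Training}
Steps 2 and 3 below adapt the usual analysis of overparametrized networks \cite{Du,OS}.

\begin{proof}[Proof of Theorem~\ref{th:dgm}]
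Call a quantity \emph{polynomial} if it is at most $(d^N/\beta)^C$. Take $n:=\lceil CN^2d^2/\eps\rceil$, with $C$ large enough that $hNdM\le1$. Then $n$ and $Q:=|\sG|$ are polynomial. Unmarked norms in this proof are Euclidean norms and the corresponding operator norms.

\emph{Step 1: stability.} By Assumption~\ref{a:C}, the maximizer in $H^i$ is unique and $1/(2\lambda_0)$-Lipschitz in $\zeta$, and it equals $-\nabla_\zeta H^i$. Thus $r$ is differentiable, and $Dr$ has a polynomial Lipschitz constant. Moreover, $Dr=\mathrm{Id}-\Pi$. The row of $\Pi$ at $(t_l,m)$ is a probability vector on level $l+1$ if $l<n$, and is zero if $l=n$. Averages of such matrices have the same form, and satisfy $\Pi^{n+1}=0$. Hence
\begin{equation}\label{eq:stab}
|(Dr)^{-1}|\le(n+1)\sqrt Q,\qquad |v-v'|_\infty\le(n+1)\,|r[v]-r[v']|_\infty .
\end{equation}
By \eqref{eq:hjbN}, $\partial_tV^N$ is bounded by $CNd$ and is $CN^2d^2$-Lipschitz in time. So $|r[V^N]|_\infty\le Ch^2N^2d^2\le\eps/(n+1)$. By \eqref{eq:stab} and Proposition~\ref{prop:agents}, the output is within $C\eps$ of $V$ as soon as $\mathbf r(\theta):=r[\psi_\theta]$ satisfies
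\begin{equation}\label{eq:goal}
|\mathbf r(\theta)|\le\eps/(n+1).
\end{equation}

\emph{Step 2: initialization.} Distinct points of $\sG$ differ by at least $\sigma:=\min\{h,1/N\}$ in some coordinate. Put $\tau:=\sigma/(6Q)$ and $S:=2Q/\tau$. A random feature has the form $\phi=(\tanh(S(\omega\cdot x-y)))_{x\in\sG}$, with $\omega$ and $y$ uniform as in Algorithm~\ref{alg}.

Let $\xi\in\R^\sG$ be a unit vector, and pick $x$ with $|\xi_x|\ge Q^{-1/2}$. With probability at least $1-3\tau Q/\sigma=1/2$, we have $|\omega\cdot(x'-x)|>3\tau$ for all $x'\ne x$. On this event, for $\rho\in[\tau,2\tau]$, the values of $\xi\cdot\phi$ at $y=\omega\cdot x\pm\rho$ differ by at least
\[
2|\xi_x|-4e^{-2S\tau}|\xi|_1\ge Q^{-1/2}.
\]
Integrating over $\rho$ gives $\E(\xi\cdot\phi)^2\ge\tau/(8(T+2)Q)=:8\gamma$.

Let $\Psi(\theta):=(\psi_\theta(x))_{x\in\sG}$. At the initial parameter $\theta_0$, the matrix $D\Psi D\Psi^\top$ is the average of $P$ independent copies of $\phi\phi^\top$. Its mean square Frobenius distance from its expectation is at most $Q^2/P$. For $P\ge Q^2/(\beta\gamma^2)$, its least eigenvalue is therefore at least $4\gamma$ with probability at least $1-\beta/3$. We condition on such an initialization.

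Consider the ball $|\theta-\theta_0|\le\varrho$. There, the Hessian of $\theta\mapsto\psi_\theta(x)$ is block diagonal, with norm at most $C(1+\varrho)/\sqrt P$. If $P\ge C(1+\varrho)^4Q/\gamma$, then $D\Psi$ is $1$-Lipschitz on the ball and stays within $\sqrt\gamma$ of $D\Psi(\theta_0)$. Together with Step 1, this gives a polynomial $\kappa\ge1$, independent of $\varrho$ and $P$, such that on the ball
\[
|\mathbf r(\theta_0)|\le\kappa,\qquad|D\mathbf r|\le\kappa,\qquad\mathrm{Lip}(D\mathbf r)\le\kappa,\qquad|D\mathbf r^\top\xi|^2\ge Q|\xi|^2/\kappa\ \text{ for all }\xi .
\]
Set $\varrho:=1+6\kappa^3/\beta$ and $\eta:=\kappa^{-5}(2+\varrho)^{-1}$. Then fix a polynomial $P$ that meets both conditions above.

\emph{Step 3: descent.} Let $k_*$ be the first index with $|\theta_k-\theta_0|>\varrho-1$. For $k<k_*$, write $\mathbf r_k:=\mathbf r(\theta_k)$, so that $|\mathbf r_k|\le\kappa(1+\varrho)$. The increment $\delta_k:=\theta_{k+1}-\theta_k$ has conditional mean $-\eta D\mathbf r^\top\mathbf r_k/Q$, and $|\delta_k|\le\eta\kappa|\mathbf r_k|\le1$. In particular, the step stays in the ball. By Taylor's formula,
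\[
|\mathbf r_{k+1}|^2\le|\mathbf r_k|^2+2\,\mathbf r_k\cdot D\mathbf r\,\delta_k+(\kappa|\mathbf r_k|+\kappa^2)|\delta_k|^2 .
\]
The conditional mean of the right side is at most $(1-\eta/\kappa)|\mathbf r_k|^2$. Hence $\E[|\mathbf r_k|^2\mathbf 1_{k<k_*}]\le\kappa^2(1-\eta/\kappa)^k$, and
\[
\E\sum_{k<k_*}|\delta_k|\le\eta\kappa^2\sum_{k\ge0}(1-\eta/\kappa)^{k/2}\le2\kappa^3 .
\]
By Markov's inequality, $k_*<\infty$ has probability at most $\beta/3$. Take
\[
I:=\Big\lceil\frac\kappa\eta\log\frac{3\kappa^2(n+1)^2}{\beta\eps^2}\Big\rceil .
\]
The event that $k_*=\infty$ and \eqref{eq:goal} fails at step $I$ also has probability at most $\beta/3$. Rescaling $\eps$ finishes the proof.
\end{proof}

\subsection{Comparison to the Uniform DGM}
The algorithm of \cite{HSC} draws its collocation points uniformly from $S_d$, and no analogue of Theorem~\ref{th:dgm} can hold for that choice. Adding $(m_1-\frac12)_+^2$ to every $g^i$ preserves the assumptions of \cite{HSC} and changes $V(T,e_1)$ by $1/4$. A uniform point has $m_1>\frac12$ with probability $2^{1-d}$. With at most $2^{d-3}$ such points, the two problems produce identical data with probability at least $3/4$. On one of them, the uniform error is then at least $1/8$ with probability at least $3/8$.

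A uniform point also satisfies $\E|m|_2^2=2/(d+1)$, so the costs in the test problem of \cite{HSC} nearly vanish at typical samples. This is consistent with the decrease of the losses in \cite[Table 1]{HSC} as $d$ grows, and with the explanation by sampling suggested there.

\section{Lower Bounds}\label{sec:lower}
All the bounds below concern the computation of a single number $V(0,m_0)$, by any algorithm that can evaluate the data. Two of them use Gap-ETH \cite{Din,MR}. This hypothesis asserts that there are $\gamma,c_0,C_0>0$ for which the following task cannot be done in time $O(2^{c_0N})$. Given a 3-CNF formula with $N$ variables and at most $C_0N$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least a fraction $\gamma$ of the clauses.

\begin{theorem}\label{th:lower}
Consider MFCPs that satisfy Assumption~\ref{a:A}, with $T=M=1$ and $L=2$. There is $c>0$ such that the following statements hold for every $\eps\in(0,c)$.
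\begin{enumerate}
\item[(a)] For every integer $q\ge2$ and every $d\ge q^2/\eps^4$, there is a matrix $K$ with the following property. Any randomized algorithm that achieves accuracy $\eps$ with probability $2/3$ under \textup{(B2)} needs $d^{\,cq/\eps^2}$ evaluations of the data in the worst case. For $q=2$, the norm $\|\cdot\|$ is Euclidean.
\item[(b)] Under Gap-ETH, no algorithm achieves accuracy $\eps$ under \textup{(B1)} in time $O(d^{\,c/\eps^4})$.
\item[(c)] Suppose that $A_i\subset[0,1]^d$ and $q=2$, but that $K$ is an arbitrary admissible matrix with $R\le d$. Under Gap-ETH, no algorithm achieves accuracy $\eps$ in time $O(\exp(d^{\,c/\log\log d}))$.
\end{enumerate}
\end{theorem}

We use Reed--Solomon codes. If $s$ is even and $\mathbb F$ is a finite field with $|\mathbb F|\ge s$, they provide $|\mathbb F|^{s/2}$ words in $\mathbb F^s$, any two of which differ in at least $s/2$ places. For such a word $\sigma$, let $p^\sigma$ be the uniform distribution on its graph in $\lbrs s\times\mathbb F$. For $\sigma\ne\sigma'$, the vector $p^\sigma-p^{\sigma'}$ has at least $s$ nonzero entries, each equal to $\pm1/s$.

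\subsection{Bounded Total Rates}
\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Let the rows of $K$ be all sign vectors, multiplied by $2^{-d/q}$. Then $\|x\|$ is the $L^q$ norm of $\sum_i\xi_ix_i$ for independent random signs $\xi_i$. Let $s$ be the largest multiple of $2q$ not exceeding $2^{-11}q/\eps^2$. Let $|\mathbb F|$ be the largest power of two not exceeding $(d-1)/s$. Since $d\ge4s^2$, we have $|\mathbb F|\ge\max\{s,d^{1/3}\}$.

Split the support of $p^\sigma-p^{\sigma'}$ into $q$ groups of at least $s/q$ entries. The corresponding signed sums $Y_1,\dots,Y_q$ are independent and symmetric. Given their moduli, they are all nonnegative with probability at least $2^{-q}$. By Khintchine's inequality,
\[
\|p^\sigma-p^{\sigma'}\|\ge\frac12\sum_j\E|Y_j|\ge\frac q{2s}\sqrt{\frac s{3q}}\ge4\rho,\qquad\text{where }\rho:=\frac1{16}\sqrt{\frac qs}>2\eps .
\]

Put all the mass $m_0$ in one extra state. It may jump anywhere at total rate at most $1$, and all other states are absorbing. Take $f=0$. The points $m^\sigma:=e^{-1}m_0+(1-e^{-1})p^\sigma$ are reachable at time $1$, and they are $2\rho$-separated. If $g^i\equiv1$, then $V(0,m_0)=1$. If $g^i(m)=1-(\rho-\|m-m^\sigma\|)_+$, then $V(0,m_0)=1-\rho$. When run on $g^i\equiv1$, the algorithm must therefore query each of the disjoint open balls of radius $\rho$ around the $m^\sigma$ with probability at least $1/3$. There are at least $d^{s/6}$ such balls.
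\end{proof}

\subsection{Encoding a Formula in an MFCP}
A \emph{reading problem} consists of an integer $n$, a finite alphabet $\Sigma$ and a finite family of readers. A \emph{reader} is a directed graph with layers $0,\dots,n$, whose edges lead from each layer to the next. Layer $0$ is a single root, and every vertex lies on a path from the root to layer $n$. Each vertex $v$ other than the root carries a set $\Sigma_v\subset\Sigma$. The \emph{agreement} of a word $w\in\Sigma^n$ with a path $(v_0,\dots,v_n)$ is the fraction of $l\in\lbrs n$ with $w_l\in\Sigma_{v_l}$. Define
\[
\mathrm{val}:=\max_{w\in\Sigma^n}\ \operatorname*{average}_{\text{readers}}\ \max_{\text{paths}}\ \text{agreement}.
\]

We turn such a problem into an MFCP. Let $\eta:=\gamma/64$ and $B:=\lceil n/\eta^2\rceil$. Round $l$ is the interval $[\frac{l-1}n,\frac ln]$. Every allowed transition has a rate in $[0,1]$, and all other rates are zero.

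Each vertex of each reader gives $B$ states. Transitions are allowed from every copy of a vertex to every copy of its successors. The distribution $m_0$ spreads mass $1/2$ evenly over the roots. The remaining mass lies on a set of \emph{signal} states, among which all transitions are allowed. We will choose these states, a number $\rho>0$ and nonnegative functions $(\beta_\sigma)_{\sigma\in\Sigma}$ of the signal coordinates of $m$ so that:
\begin{enumerate}
\item[(S1)] for each vertex $v$, the function $\rho\sum_{\sigma\in\Sigma_v}\beta_\sigma$ is $2$-Lipschitz for $\|\cdot\|$ and at most $2$;
\item[(S2)] $\sum_\sigma\beta_\sigma\le1$ whenever the signal states have total mass $1/2$;
\item[(S3)] for each word $w$, some control gives $\beta_{w_l}(\mu_t)\ge1-\eta$ for all $l$ and all $t\in[\frac{l-1+\eta}n,\frac ln]$.
\end{enumerate}
Let $\chi_l$ be the trapezoidal function supported on round $l$ that equals $1$ except within $\eta/n$ of its endpoints. Take $g^i=0$. At a copy $i$ of a vertex $v$ in layer $l\ge1$, set
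\[
f(t,i,a,m):=2-\rho\,\chi_l(t)\sum_{\sigma\in\Sigma_v}\beta_\sigma(m),
\]
and set $f:=2$ at all other states. Since $d\ge B\ge n/\eta$, Assumption~\ref{a:A} holds with $L=2$.

\begin{proposition}\label{prop:read}
We have $\mathrm{val}-4\eta\le\frac2\rho\big(2-V(0,m_0)\big)\le\mathrm{val}$.
\end{proposition}
\begin{proof}
Call $2-f$ the reward. Fix a control, and put $\pi_l(\sigma):=n\int\chi_l(t)\beta_\sigma(\mu_t)\,dt$. By (S2), $\pi_l$ is dominated by a probability on $\Sigma$. Let $w$ be a random word whose letters have these laws. An agent in a reader moves along a single path, so its reward is at most
\[
\frac\rho n\max_{\text{paths}}\sum_l\pi_l(\Sigma_{v_l})\le\rho\,\E\max_{\text{paths}}\,(\text{agreement with }w).
\]
The readers carry mass $1/2$, so the upper bound follows.

For the lower bound, fix an optimal word and optimal paths, and control the signal as in (S3). Call an agent in a reader \emph{late} if its layer is below the index of the current round. Let late agents advance along their path at total rate $B$, and let the others wait. An agent jumps at most $n$ times, so the expected time that it spends late is at most $n/B\le\eta$. In an agreeing round, an agent that is not late earns at rate at least $\rho(1-\eta)$ on an interval of length $(1-2\eta)/n$. Its expected reward is thus at least $\rho(\text{agreement}-4\eta)$.
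\end{proof}

In both constructions below there is one reader per clause. We will have $\mathrm{val}=1$ for satisfiable formulas, and $\mathrm{val}\le1-\gamma/8$ in the other case of Gap-ETH. By Proposition~\ref{prop:read}, any accuracy $\eps<\rho\gamma/64$ then separates the two cases.

\subsection{Bounded Individual Rates}
The exponent $\eps^{-4}$ arises because the signal can be rewritten about $\eps^{-2}$ times, and each message carries about $\eps^{-2}\log d$ bits.

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
For a multiple $n$ of $8$, put $s:=2\lceil2n/\eta\rceil$ and $\rho:=1/(4\sqrt s)$. Take the largest such $n$ with $\eps<\rho\gamma/64$. Then $n$ and $s$ are both of order $\eps^{-2}$. Given a formula with $N$ variables, let $k:=\lceil16N/(sn)\rceil$ and $|\mathbb F|=2^k$. For large $N$ we have $|\mathbb F|\ge s$. Identify the Reed--Solomon words with the letters of $\Sigma:=\{0,1\}^{sk/2}$.

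The signal states are $\lbrs s\times\mathbb F$. Let $m^{\rm sig}$ denote the restriction of $m$ to them, and take $m_0^{\rm sig}=\frac12p^{\sigma_0}$ for an arbitrary letter $\sigma_0$. Define
\[
\beta_\sigma(m):=\min\Big\{1,\Big(2-\frac2\rho\big|m^{\rm sig}-\tfrac12p^\sigma\big|_2\Big)_+\Big\}.
\]
The points $\frac12p^\sigma$ are $2\rho$-separated, so at most one $\beta_\sigma$ is positive at any point. This gives (S1) and (S2). In round $l$, let every signal state jump at rate $1$ to each other state in the support of $p^{w_l}$. Then $\dot\mu^{\rm sig}=s(\frac12p^{w_l}-\mu^{\rm sig})$. The signal stays in the convex hull of the points $\frac12p^\sigma$, which have norm $2\rho$. After time $\eta/n\ge4/s$, it is within $4\rho e^{-4}\le\rho/2$ of its target. This gives (S3).

Arrange the variables in $sk/2$ rows of length $n/8$, adding dummy variables if necessary. By the Gilbert--Varshamov bound, there is a code $\{0,1\}^{n/8}\to\{0,1\}^n$ of relative distance at least $1/4$. We regard a word $w\in\Sigma^n$ as a binary matrix with $sk/2$ rows and $n$ columns. A clause involves at most three rows. Its reader has one separate path for each assignment to these rows that satisfies the clause. On this path, $\Sigma_{v_l}$ consists of the letters whose entries in these rows are the $l$th bits of the encoded assignment.

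Encoding a satisfying assignment row by row gives $\mathrm{val}=1$. Conversely, given any $w$, decode each row to a nearest codeword. A path of agreement greater than $7/8$ must correspond to the decoded rows, so the decoded assignment satisfies that clause. In the other case of Gap-ETH, we therefore have $\mathrm{val}\le1-\gamma/8$.

For fixed $\eps$, the number of states is $d\le s2^k+C_0NB(1+n2^n)=O(2^k)$. The data can be evaluated in time $2^{O(sk)}$. An algorithm with running time $O(d^a)$ would thus solve the Gap-ETH problem in time $2^{O((a+s)k)}=2^{O((a+s)N/s^2)}$, where the constant in the exponent does not depend on $\eps$. This forces $a+s\ge c's^2$ for a constant $c'>0$. Hence $a>c\eps^{-4}$ when $c$ and $\eps$ are small.
\end{proof}

In part (c), the word is too long for a reader to store. We use the multilinear extension \cite{BFL} and decode it recursively in one pass, an idea that also appears in codes for streaming algorithms \cite{GZ}.

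\begin{proof}[Proof of Theorem~\ref{th:lower}(c)]
Index the variables by points of $\{0,1\}^D$, where $D:=\lceil\log_2N\rceil$. Let $\Sigma=\mathbb F$ be a field with $4D\le|\mathbb F|\le8D$, and let $n:=|\mathbb F|^D$. A word is a function on $\mathbb F^D$, listed in lexicographic order.

The signal states are $\Sigma\times\lbrs B$. Let $(Km)_\sigma$ be the mass of the block $\{\sigma\}\times\lbrs B$, so that each column of $K$ is zero or a basis vector. Put $\rho:=1$ and $\beta_\sigma:=2(Km)_\sigma$. The sets $\Sigma_v$ will be singletons, so (S1) and (S2) hold. Sending all the signal mass into the block of $w_l$ at total rate $B$ gives (S3), because $e^{-B\eta/n}\le\eta$.

For $x\in\{0,1\}^D$, we define a partial function $E_x$ on words by recursion on $D$. If $D=0$, it returns the only letter. Otherwise, split the word into $|\mathbb F|$ subwords according to the first coordinate, and apply $E_{(x_2,\dots,x_D)}$ to each. If all the results are defined and form an affine function of that coordinate, return the value of this function at $x_1$. If not, $E_x$ is undefined. This function has three properties.
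\begin{enumerate}
\item If $w$ is the multilinear extension of an assignment, then $E_x(w)$ is the value assigned to $x$.
\item If $E_x(w)$ and $E_x(w')$ are defined and different, then $w$ and $w'$ differ in at least a fraction $(1-1/|\mathbb F|)^D\ge3/4$ of positions. This follows by induction, since distinct affine functions agree in at most one point.
\item $E_x$ can be computed in one pass, storing the position and $O(D)$ field elements. At each level, keep the first two results and check the later ones against them.
\end{enumerate}

The reader of a clause runs this computation for its three variables. It accepts if the results are bits that satisfy the clause. A vertex records the position, the memory and the last letter read, and $\Sigma_v$ consists of that letter. We keep only the vertices that lie on accepting paths. By (3), the size $d$ and the time needed to build the instance are at most $2^{O(D\log D)}$.

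By (1), $\mathrm{val}=1$ for satisfiable formulas. Given any $w$, assign to $x$ the bit $b$ if $E_x(w')=b$ for some $w'$ at relative distance less than $3/8$ from $w$. By (2), there is at most one such $b$; if there is none, assign $0$. This assignment satisfies every clause whose reader has a path of agreement greater than $5/8$. In the other case of Gap-ETH, we therefore have $\mathrm{val}\le1-3\gamma/8$.

Finally, $d^{\,c/\log\log d}\le\sqrt N$ when $c$ is small and $N$ is large. An algorithm as in (c) would thus solve the Gap-ETH problem in time $2^{o(N)}$.
\end{proof}

\begin{remark}
Parts (b) and (c) persist when every transition is allowed, exactly as in \cite{HSC}. Add to $f$ a large multiple $\Lambda$ of the sum of the formerly forbidden rates; this does not change $L$. Under a control of cost at most $2$, an agent makes a forbidden jump with probability at most $2/\Lambda$. Deleting these rates moves the flow by at most $4/\Lambda$ in $\ell^1$, so the value differs from the original one by $O(1/\Lambda)$.
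\end{remark}

\section{Conclusion}
At any fixed accuracy, the HJB equation of a finite state MFCP with bounded rates and Euclidean-Lipschitz costs can be solved uniformly in time polynomial in the number of states. Neither convexity nor regularity of the solution is needed. The complexity is governed by the amount of information that the population can transmit through the interaction, and it exceeds every quasi-polynomial bound, under Gap-ETH, when fast dynamics are combined with nonlocal costs.

The exponents are too large for these algorithms to be practical at high accuracy, and Theorem~\ref{th:lower} shows that this reflects the worst case of the problem. Theorem~\ref{th:dgm} uses difference quotients and a network wider than its collocation set. We do not know whether gradient training of a generic network, or training on the residual with exact derivatives, can match the polynomial bound of Theorem~\ref{th:main} for nonconvex problems.

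\end{document}
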